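# Learning from Few Multiway Samples: The Exact Threshold for Tensor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor regression ties together many regressions, one per slice, by bounding the Tucker rank of their coefficients. We ask how many samples per slice are then needed to determine the model. Restricted isometry cannot tell, because here it forces as many samples as ordinary least squares. We find the exact threshold for generic data. Take $D_1$ predictors, $D_2$ responses, $D_3$ slices and a rank $2\le R\le D_2$ with $R<\min(D_1,D_3)$. The model is generically unique if and only if $D_3(T-1)\ge D_1+(R-1)^2$, where $T$ is the sample size. Given enough slices, two samples therefore suffice at every rank. We also obtain the threshold for all $D_2$ and $D_3$ whenever $D_1\ge R^2$. With few slices it can exceed the parameter count and follows a staircase, whose steps for five slices are built from Fibonacci and Lucas numbers.

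## 1. Introduction

Multiway data often take the form of many related regressions, such as one for each climate variable or each user. Yu & Liu (2016) describe them by the slice-wise model

$$Y_m=X_mW_m+\text{noise},\qquad m=1,\dots,D_3. \tag{1}$$

Here $X_m\in\mathbb R^{T\times D_1}$, and the matrices $W_m\in\mathbb R^{D_1\times D_2}$ are the slices of a tensor of Tucker rank at most $R$. They reduce $T$ with a count sketch, run projected gradient descent, and analyze the method under the Restricted Isometry Property (RIP). They also report good recovery from very small sketches.

How small can $T$ be? Least squares on each slice needs $D_1$ samples, and the rank constraint ought to lower this number. Yet RIP in model (1) already implies $T\ge D_1$. Counting parameters does not settle the matter either. Each measurement sees a single slice, and all responses of a sample share one predictor vector.

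In this paper, we compute a number $\tau$ that governs the noiseless problem. Almost surely, there are infinitely many solutions if $T<\tau$, finitely many if $T=\tau$, and one if $T>\tau$. Table 1 lists its values. When $D_2\ge R$, a closed-form algorithm comes within $R-1$ samples of the threshold.

**Table 1.** The threshold for $R<D_1$ and $R\le D_2D_3$. The symbol $\lfloor\cdot\rfloor_{D_3}$ rounds down to a set defined in Section 4.2.

| Regime | Threshold $\tau$ |
|---|---|
| $D_3>R$, $D_2\ge R$ | $1+\dfrac{D_1+R^2-2R}{D_3}$ |
| $D_3\le R$ | $R+\dfrac{D_1-R}{D_3\,\lfloor \min(1,D_2/R)\rfloor_{D_3}}$ |
| $D_3>R>D_2$, $D_1\ge R+D_2^2$ | $\dfrac{R}{D_2}+\dfrac{R(D_1-R)+R^2(D_2-1)}{D_2D_3}$ |

## 2. Preliminary

We abbreviate
$$D=D_1,\qquad M=D_3,\qquad b=\min(R,D_2),\qquad q=D-R.$$
We assume $q\ge1$ and $R\le bM$. If $R>bM$, the rank constraint is vacuous.

**Tucker Rank.** Let $\mathcal V$ be the irreducible variety of $D_1\times D_2\times D_3$ tensors whose three unfoldings have rank at most $R$. Put $c=\min(R,M)$. The tensors of multilinear rank exactly $(R,b,c)$ form a smooth dense open subset. When $D_2=b$,
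$$\dim\mathcal V=Rq+Rbc+c(M-c). \tag{2}$$

**Generic Data.** A property is *generic* if it holds outside a proper algebraic subset. It then holds almost surely whenever the design, the core and the unnormalized factor matrices have a joint density. This is our only distributional assumption. Dimensions are counted over $\mathbb C$.

**Independent Transversals.** We use the theorem of Rado (1942) in the following dual form. Let $L_1,\dots,L_M$ be linear maps on a finite-dimensional space $V$, and let $k_m\ge0$ be integers. One can choose $k_m$ linear functionals of each $L_mv$ that together determine $v$ if and only if
$$\dim\bigcap_{m\in I}\ker L_m\le\sum_{m\notin I}k_m\qquad\text{for all }I\subseteq\{1,\dots,M\}. \tag{3}$$
The empty intersection is $V$.

**Subspace Configurations.** A *configuration* $A=(E;E_1,\dots,E_M)$ is a nonzero vector space with $M$ subspaces. Its *slope* is $\sum_m\dim E_m/(M\dim E)$. A subspace $N\subseteq E$ inherits the intersections $N\cap E_m$, and the quotient $E/N$ inherits the images of the $E_m$.

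Let $\sigma_-(A)$ be the least slope of a nonzero quotient and $\sigma_+(A)$ the greatest slope of a nonzero subspace. We call $A$ *semistable* if its slope equals $\sigma_-(A)$, or equivalently $\sigma_+(A)$. The configuration $A^\perp$ of annihilators in $E^*$ satisfies $\sigma_+(A)=1-\sigma_-(A^\perp)$.

## 3. Related Work

Several algorithms have guarantees for relatives of model (1). Haupt et al. (2017) reduce the sketch size for tensor regression with a scalar response. Thekumparampil et al. (2021) and Vaswani (2023) treat $D_2=1$, and Wu et al. (2024) treat slice-wise measurements under tubal rank. Zhang et al. (2023) allow vector responses with a shared predictor subspace, using at least order $D_1$ samples per task. Cai et al. (2026) give rates for shared-subspace estimation that are sharp up to constants. These results concern efficiency and error rates, and do not locate the threshold.

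Exact counts are known for other measurements. A point of a variety is determined by one more generic measurement than the dimension of the variety (Breiding et al., 2023). This persists for measurements chosen independently from any irreducible spanning family (Gesmundo et al., 2025). Model (1) violates this hypothesis, and we show that the conclusion can fail too. We do borrow their use of one extra measurement to separate finitely many solutions. Ashraphijuo et al. (2016) and Hamaguchi & Tanigawa (2024) study entrywise sampling. Our algorithm adapts the recovery of a subspace from its projections by Pimentel-Alarcón et al. (2014).

The set behind our staircase is due to Kruglyak et al. (2002). After scaling by $M$, it consists of the scalars that are sums of $M$ orthogonal projections. Lemma 5.4 is close to their result, and its proof uses algebraic versions of the two dualities for tight fusion frames (Casazza et al., 2011; Bownik et al., 2011). For $M\le R$, finiteness amounts to the vanishing of homomorphisms between general representations of a star quiver. Schofield (1992) gives a recursive criterion for such vanishing, and our dimension counts adapt his. Derksen & Makam (2021) earlier used quivers to find sample thresholds for matrix normal models. To our knowledge, the thresholds for model (1) with $D_2\ge2$ are new.

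## 4. The Exact Threshold for Tensor Regression

### 4.1 Tensor Regression

Given a design $\mathcal X$ and a model $\mathcal W\in\mathcal V$, a *solution* is a tensor $\mathcal W'\in\mathcal V$ with $X_mW'_m=X_mW_m$ for all $m$.

The isometry constant $\delta_R$ of Yu & Liu (2016) is the least $\delta$ such that
$$\Big|\sum_m\|X_mW_m\|_F^2-\|\mathcal W\|_F^2\Big|\le\delta\|\mathcal W\|_F^2\qquad\text{on }\mathcal V.$$
Testing rank-one tensors supported on one slice gives $\delta_R\ge\max_m\|X_m^\top X_m-I\|$, and the reverse inequality is immediate. So $\delta_R$ does not depend on $R$, and $\delta_R<1$ forces $T\ge D$. Indeed, for $T<D$ some nonzero rank-one tensor has zero response. Any saving must exclude special tensors, which is why we study generic ones.

### 4.2 Sample Threshold

Let $f(x)=1/(M(1-x))$. Set $\alpha_0=0$ and $\alpha_{k+1}=f(\alpha_k)$, stopping if the value $1$ is reached. Define
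$$J_M=\{x\in[0,1]:Mx(1-x)\ge1\},\qquad \Sigma_M=\{\alpha_k\}_k\cup J_M\cup\{1-\alpha_k\}_k .$$
Let $\lfloor x\rfloor_M$ be the largest element of $\Sigma_M$ not exceeding $x$.

For example, $\Sigma_1=\{0,1\}$, $\Sigma_2=\{0,\frac12,1\}$ and $\Sigma_3=\{0,\frac13,\frac12,\frac23,1\}$. For $M\ge4$, the $\alpha_k$ increase strictly to $\min J_M$. Together with $M\alpha_{k+1}(1-\alpha_k)=1$, this gives three facts.

- **(F1)** If $x\in\Sigma_M\setminus J_M$ and $x<1$, then $f(x)$ is the next element of $\Sigma_M$.
- **(F2)** The map $x\mapsto1/(Mx)$ preserves $\Sigma_M\setminus\{0\}$.
- **(F3)** If $\lfloor x\rfloor_M\in J_M$, then $\lfloor x\rfloor_M=x$.

The threshold is
$$\tau=\begin{cases}\dfrac Rb+\dfrac{Rq+R^2(b-1)}{bM},&M>R,\\[3mm] R+\dfrac{q}{M\lfloor b/R\rfloor_M},&M\le R.\end{cases} \tag{4}$$

### 4.3 Subspace Intersection

When $D_2\ge R$, each response matrix reveals the image under $X_m$ of the common column space of the slices. Intersecting the preimages recovers that space.

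> **Algorithm 1** Subspace Intersection
>
> 1. **Input:** design $\mathcal X$, noiseless response $\mathcal Y$.
> 2. Let $P_m$ be the orthogonal projector onto $\operatorname{col}(Y_m)^\perp$.
> 3. Let the columns of $U$ be a basis of $\bigcap_m\ker(P_mX_m)$.
> 4. **Output:** $W_m=U(X_mU)^+Y_m$ for every $m$.

## 5. Theoretical Analysis

We first reduce to $D_2=b$. If $D_2>R$, the rows of all the $W_m$ span an $R$-dimensional space. The solutions with rows in this space are those of a generic problem with $D_2=R$. If $T\ge\tau$, then $MT\ge R$, so the rows of the responses generically span this space and there are no other solutions. Through Theorem 5.6 we may therefore assume $D_2=b$.

In the next two lemmas, slice $m$ may have its own sample size $T_m$. A problem is *finite* if a generic pair $(\mathcal X,\mathcal W)$ has finitely many complex solutions.

**Lemma 5.1** (Generic Solutions).

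*(a) A problem is finite if and only if, for some $\mathcal X$ and some $\mathcal W$ of rank $(R,b,c)$, the map $\dot{\mathcal W}\mapsto(X_m\dot W_m)_m$ is injective on the tangent space of $\mathcal V$ at $\mathcal W$. Injectivity is then generic. Otherwise there are almost surely infinitely many real solutions.*

*(b) Let $\Omega$ be a dense Zariski-open set of pairs. If a generic pair has finitely many solutions $\mathcal W'$ with $(\mathcal X,\mathcal W')\in\Omega$, then it has no other solutions.*

*(c) If the problem is finite after one sample is deleted from slice $m$, then almost surely every solution of the full problem has $W'_m=W_m$.*

*Proof.* Let $\Phi(\mathcal X,\mathcal W)=(\mathcal X,(X_mW_m)_m)$, a polynomial map on an irreducible variety.

(a) The generic fiber dimension of $\Phi$ equals the generic kernel dimension of its differential. This is the least kernel dimension over the smooth locus. If it is positive, the real constant rank theorem gives a positive-dimensional fiber through almost every real point.

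(b) The hypothesis says that the image of $\Phi$ has the dimension of its domain. The closure of $\Phi(\Omega^c)$ has smaller dimension, so its preimage is a proper algebraic subset.

(c) Fix all data except the deleted row $x^\top$. Almost every $x$ satisfies $x^\top(W'_m-W_m)\ne0$ for each of the finitely many candidates with $W'_m\ne W_m$. ∎

When $b=R$, a diagonal core splits the tangent equations into $R$ separate systems. This lets us classify all allocations of samples.

**Lemma 5.2** (Sample Allocation). *Let $b=R<M$ and $n_0=q+R(R-1)$. The problem is finite if and only if every $T_m\ge1$ and*
$$\sum_m(T_m-1)\ge n_0,\qquad \sum_{m\notin I}(T_m-1)\ge(R-1)(R-|I|)\quad\text{for }1\le|I|<R. \tag{5}$$

*Proof.* We start with necessity. An unobserved slice can move within the span of the slices, so $T_m\ge1$. Comparing the $R\sum T_m$ equations with $\dim\mathcal V=R(n_0+M)$ gives the first inequality.

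For the second, put $i=|I|$ and fix the common column space and the slices in $I$. The span of all slices still varies in a Grassmannian of dimension $(R-i)(R^2-R)$. Each other slice has $R$ free coordinates in that span. Only $R\sum_{m\notin I}T_m$ equations constrain this family, which gives the inequality.

For sufficiency, take generic $z_m\in\mathbb R^R$ and
$$W_m=[\,z_{m1}e_1,\ \dots,\ z_{mR}e_R\,]. \tag{6}$$
Differentiating the Tucker factorization shows that the $j$th columns of a tangent vector have the form
$$z_{mj}\,p+Hz_m+\zeta_me_j,\qquad m=1,\dots,M. \tag{7}$$
Here $p\in\operatorname{span}(e_{R+1},\dots,e_D)$, the map $H$ sends $\mathbb R^R$ to $\operatorname{span}(e_k:k\le R,\ k\ne j)$, and the $\zeta_m$ are scalars. These $n_0+M$ parameters are chosen separately for each $j$.

Fix $j$. Give $X_m$ the row $e_j^\top$ and $T_m-1$ rows orthogonal to $e_j$. The latter measure arbitrary functionals of $L_m(p,H)=z_{mj}p+Hz_m$. The common kernel of the $L_m$ with $m\in I$ has dimension $n_0$ if $I$ is empty, and $(R-1)\max(R-|I|,0)$ otherwise. By (3) and (5), these rows can be chosen to determine $(p,H)$. The rows $e_j^\top$ then determine the $\zeta_m$.

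So injectivity for column $j$ holds on a nonempty Zariski-open set of designs. These $R$ sets intersect, and Lemma 5.1(a) applies. ∎

For $b<R$, the column space of a slice is a proper subspace of the common column space. The next two lemmas describe such subspaces, and hold for any $0\le b\le R$.

**Lemma 5.3** (Subspace Count). *Let $E_1,\dots,E_k$ be generic $b$-dimensional subspaces of an $R$-dimensional space $E\subseteq\mathbb C^D$. Say that $N\subseteq E$ has type $(r;u_1,\dots,u_k)$ if $\dim E/N=r$ and the image of $E_m$ in $E/N$ has dimension $u_m$. Every type that occurs satisfies*
$$g:=r(R-r)-\sum_{m=1}^k(r-u_m)(b-u_m)\ge0.$$
*The $R$-dimensional spaces $E'\subseteq\mathbb C^D$ for which $E\cap E'$ has this type form a set of dimension at most $g+rq$. This set is empty if $r>q$.*

*Proof.* There are $r(R-r)$ parameters for $N$. For fixed $N$, the condition on $E_m$ says that an $r\times b$ matrix has rank $u_m$, which has codimension $(r-u_m)(b-u_m)$. Hence, for generic $E_m$, the admissible $N$ form a set of dimension at most $g$, which is empty if $g<0$.

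Given $N$, the space $E'/N$ is an $r$-dimensional subspace of a space of dimension $q+r$. This adds $rq$ parameters. Finally, $E/N$ embeds in $\mathbb C^D/E'$, so $r\le q$. ∎

**Lemma 5.4** (Least Slope). *A generic configuration of $M$ subspaces of dimension $b$ in a space of dimension $R$ has $\sigma_-=\lfloor b/R\rfloor_M$.*

*Proof.* We first show that the slope $x$ of any semistable configuration $(E;E_m)$ lies in $\Sigma_M$. If $x>0$, a line in a nonzero $E_m$ has slope at least $1/M$. Thus $x\ge1/M=\alpha_1$.

Suppose $\lambda=Mx>1$. The $E_m$ span $E$, since otherwise some quotient has slope zero. So the kernel $K$ of the sum map $\bigoplus E_m\to E$ has dimension $(\lambda-1)\dim E$. Equip $K$ with the kernels of its $M$ coordinate projections.

For a nonzero $N\subseteq K$, let $Q_m\subseteq E_m$ be its projections and put $Q=\sum Q_m$. Semistability gives $\sum\dim Q_m\le\lambda\dim Q$. Therefore
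$$\dim N\le\sum\dim Q_m-\dim Q\le(1-1/\lambda)\sum\dim Q_m.$$
The slope of $N$ is then
$$1-\frac{\sum\dim Q_m}{M\dim N}\le x':=1-\frac{x}{Mx-1}.$$
For $N=K$ we have $\sum\dim Q_m\le\lambda\dim E$, so equality holds. Thus $K$ is semistable of slope $x'$.

Now $x'=f^{-1}(f^{-1}(x))$. This map sends $(\alpha_1,\alpha_2)$ to negative numbers and $(\alpha_{k+2},\alpha_{k+3})$ to $(\alpha_k,\alpha_{k+1})$. By induction, no semistable slope lies in a gap $(\alpha_k,\alpha_{k+1})$. Passing to annihilators excludes the reflected gaps. Hence $x\in\Sigma_M$.

Next take the generic configuration and a quotient of least slope $\mu$, of dimension $r$. This quotient is semistable, so $\mu\in\Sigma_M$. Also $\mu\le b/R$, and we are done if equality holds. Otherwise $r<R$ and $b-\mu r>(b/R)(R-r)$. Lemma 5.3 and convexity in the $u_m$, whose mean is $\mu r$, give
$$r(R-r)\ge Mr(1-\mu)(b-\mu r)>Mr(1-\mu)\frac bR(R-r).$$
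So $\mu<b/R<f(\mu)$. In particular $\mu\notin J_M$, and (F1) gives $\mu=\lfloor b/R\rfloor_M$. ∎

We can now prove the main result.

**Theorem 5.5** (Main). *Let $1\le R<D_1$ and $R\le D_2D_3$. If $D_2<R<D_3$, assume also $D_1\ge R+D_2^2$. Define $\tau$ by (4). Almost surely, the set of real solutions is infinite if $T<\tau$, finite if $T=\tau$, and equal to $\{\mathcal W\}$ if $T>\tau$.*

*Proof.* For $M>R$, equation (2) gives $\tau=\dim\mathcal V/(Mb)$. Below $\tau$ there are then fewer equations than parameters, and Lemma 5.1(a) gives the first claim. We prove the remaining claims in three cases.

**Case 1: $b=R<M$.** The condition $T\ge\tau$ reads $M(T-1)\ge n_0$, and it forces $T\ge2$. It implies
$$(M-i)(T-1)\ge1+(R-1)(R-i)\qquad\text{for }0\le i\le R, \tag{8}$$
since both sides are affine in $i$ and the inequality holds at both ends. So (5) holds and the problem is finite. If $T>\tau$, then (5) still holds after any one sample is deleted. Lemma 5.1(c), applied to each slice, gives uniqueness.

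**Case 2: $M\le R$.** Only the first unfolding is constrained. Put $\mu=\lfloor b/R\rfloor_M\ge1/M$, so that $R<\tau\le D$. For $T\le R$ there are fewer equations than parameters. For $T\ge D$ every $X_m$ is injective. We may thus assume $0<t<q$, where $t=T-R$.

Put $\beta=t/q$ and $\nu=\lfloor\beta\rfloor_M$. The sign of $T-\tau$ is that of $M\mu\beta-1$. Let $E_m=\operatorname{col}(W_m)$ and $E=\sum E_m$. Let $K_m$ be the image of $\ker X_m$ in $\mathbb C^D/E$.

Generically, each $X_m$ is injective on $E$, and the $K_m$ are generic subspaces of codimension $t$. Lemma 5.4 and duality give
$$\sigma_-(E;E_m)=\mu,\qquad \sigma_+(\mathbb C^D/E;K_m)=1-\nu.$$
Let $\Omega$ be a dense open set of pairs on which the injectivity, the dimensions and these two identities hold.

*Below the threshold.* Take a quotient $E/N$ of slope $\mu$ and dimension $r$. Consider the linear maps $\phi:E\to\mathbb C^D/E$ that vanish on $N$ and send each $E_m$ into $K_m$. They form a space of dimension at least $rq-tM\mu r>0$.

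Choose a nonzero such $\phi$, and lift each $\phi W_m$ to a matrix $\dot W_m$ with columns in $\ker X_m$. The tangent space consists of the tuples congruent modulo $E$ to $(\psi W_m)_m$ for some linear $\psi:E\to\mathbb C^D/E$. So $\dot{\mathcal W}$ is a nonzero tangent vector with zero response. This holds at a generic pair, and Lemma 5.1(a) applies.

*At or above the threshold.* Let $\mathcal W'\ne\mathcal W$ be a solution with $(\mathcal X,\mathcal W')\in\Omega$, and mark its spaces with primes. Each $X_m$ is injective on $E'$, so $E'$ determines $\mathcal W'$. In particular $E'\ne E$. Let $(r;u_1,\dots,u_M)$ be the type of $E\cap E'$, where $r\ge1$, and let $\bar u$ be the mean of the $u_m$.

The columns of $W_m-W'_m$ lie in $\ker X_m$. Hence the embedding of $E/(E\cap E')$ in $\mathbb C^D/E'$ sends the image of $E_m$ into $K'_m$. It follows that
$$\mu\le\bar u/r\le1-\nu. \tag{9}$$
Since $\beta\ge1/(M\mu)$, fact (F2) gives $M\mu\nu\ge1$. With (9), this puts both $\mu$ and $\nu$ in $J_M$. By (F3), such a second solution can exist only if $\mu=b/R$ and $\nu=\beta$, which we now assume.

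Fix a generic $\mathcal W$ and a type satisfying (9). Given $E'$, consider the matrices $X_m$ that are injective on $E'$. Among them, the condition $X_mE_m\subseteq X_mE'$ has codimension $tu_m$. By Lemma 5.3, the dimension of the set of admissible pairs $(E',\mathcal X)$ exceeds that of the design space by at most
$$\Delta=g+rq-t\sum_mu_m=Rq-Mbt-(R-r)(q-r)+\sum_m(b-u_m)(t-r+u_m).$$
By concavity, the last sum is at most $M(b-\bar u)(t-r+\bar u)$. From (9),
$$0\le b-\bar u\le\mu(R-r),\qquad t-r+\bar u\le\beta(q-r).$$
Using $r\le q$ and $bt=\mu\beta Rq$, we obtain
$$\Delta\le-(M\mu\beta-1)\,\big[Rq-(R-r)(q-r)\big].$$
The bracket is positive, and there are finitely many types. So a generic design admits finitely many $E'\neq E$ if $T=\tau$, and none if $T>\tau$. Lemma 5.1(b) excludes solutions outside $\Omega$.

**Case 3: $b<R<M$ and $q\ge b^2$.** Restrict $\mathcal W'$ to a dense open subset of $\mathcal V$ on which the following hold:

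- The common column space $E'$ has dimension $R$.
- Any $R$ slices form a basis of the span $\mathcal B'$ of all slices.
- For $0\le s\le b$, the matrices of rank at most $s$ in $\mathcal B'$ form a set of dimension at most $\max\{0,R-(R-s)(b-s)\}$.

The last property holds because $\mathcal B'$ is a generic $R$-dimensional space of $R\times b$ matrices.

Fix a generic $\mathcal W$. The column spaces of any $R$ of its slices are generic subspaces of $E$. We claim that, for any $s_1,\dots,s_M$,
$$\dim\{\mathcal W':\operatorname{rank}(W'_m-W_m)=s_m\text{ for all }m\}\le\tau\sum_ms_m. \tag{10}$$
Order the slices so that $s_1\le\dots\le s_M$. We choose $\mathcal W'$ in three steps.

*The space $E'$.* Let $E\cap E'$ have type $(r;u_1,\dots,u_R)$ with respect to the first $R$ slices. We show that
$$g+rq\le\frac qb\sum_{m\le R}u_m. \tag{11}$$
This is trivial for $r=0$. For $r\ge1$, it suffices to find $\lambda\in(0,q]$ such that every integer $0\le u\le\min(r,b)$ satisfies
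$$h(u):=\lambda\Big(\frac ub-\frac rR\Big)-\frac{r(R-r)}R+(r-u)(b-u)\ge0.$$
Indeed, summing over $m\le R$ then gives $0\le g\le\lambda(\sum u_m/b-r)$. The factor in parentheses is thus nonnegative, and replacing $\lambda$ by $q$ gives (11).

If $r\ge b$, take $\lambda=r\le q$. Then $h(u)=(b-u)(r-r/b-u)$, which is nonnegative because $r-r/b\ge b-1$.

If $r<b$, take $\lambda=b(R-r)/(R-b)$. Then $\lambda/b\le b-r+1$, so $\lambda\le b^2\le q$ and $h(u)=(r-u)(b-u-\lambda/b)\ge0$.

*The first $R$ slices.* Use a basis adapted to $E'$. The matrix $W'_m-W_m$ has $q$ prescribed rows, of rank $u_m$, and $R$ free rows. So $u_m\le s_m$. Choosing its row space and then the free rows takes at most
$$(s_m-u_m)(b-s_m)+Rs_m\le(s_m-u_m)\frac qb+Rs_m$$
parameters.

*The other slices.* The space $\mathcal B'$ is now fixed, and $W'_m$ lies in the variety $\{B\in\mathcal B':\operatorname{rank}(B-W_m)\le s_m\}$. Its points at infinity have rank at most $s_m$. Its dimension is therefore at most $\max\{0,R-(R-s_m)(b-s_m)\}$. This is at most $Rs_m/b$, since $R-s_m\ge R-b+1\ge R/b$ when $s_m<b$.

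In total, the dimension in (10) is at most
$$\Big(\frac qb+R\Big)\sum_{m\le R}s_m+\frac Rb\sum_{m>R}s_m.$$
The $M$ weights have mean $\tau$, and the larger weights multiply the smaller $s_m$. Chebyshev's sum inequality gives (10).

For a given $\mathcal W'$, being a solution imposes $T\sum s_m$ independent linear conditions on $\mathcal X$. By (10), a generic design admits finitely many such $\mathcal W'\ne\mathcal W$ if $T=\tau$, and none if $T>\tau$. Lemma 5.1(b) finishes the proof. ∎

In Case 1, the boundary $T=\tau$ can be decided as well.

**Theorem 5.6** (Exact Criterion). *Let $2\le R\le D_2$ and $R<\min(D_1,D_3)$. The real solution is unique for Lebesgue-almost all designs and Tucker factors if and only if*
$$D_3(T-1)\ge D_1+(R-1)^2 .$$

*Proof.* The inequality says $T>\tau$. By Theorem 5.5, it remains to find an open set of real instances with two solutions when $M(T-1)=n_0$.

Write $e_0=e_{R+1}$, take generic real $z_{m0},\dots,z_{mR}$, and put $d_m=\sum_{k=0}^Rz_{mk}e_k$. Define $\mathcal W$ by (6). Obtain $\mathcal W'$ by subtracting $d_m$ from the first column of each $W_m$. One invertible column operation, the same for all $m$, turns $W'_m$ into
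$$[\,z_{m0}e_0,\ z_{m2}e_2,\ \dots,\ z_{mR}e_R\,].$$
So both tensors have rank $(R,R,R)$. They give the same response on the linear space $\mathcal L$ of designs with $X_md_m=0$ for all $m$.

We show that a generic design in $\mathcal L$ is injective on the tangent space at $\mathcal W$. Fix $j$ in (7). Give $X_m$ one row that annihilates $d_m$ but not $e_j$, and $T-1$ rows that annihilate both. The latter measure arbitrary functionals of $z_{mj}p+Hz_m$ modulo $\operatorname{span}(e_j,d_m)$.

For nonempty $I$, the common kernel of these maps consists of the pairs $(p,H)$ such that, for some scalar $\theta$,
$$p=\theta e_0,\qquad Hz_m=\theta\,\frac{z_{mj}}{z_{m0}}\sum_{1\le k\le R,\ k\ne j}z_{mk}e_k\quad(m\in I).$$
If $|I|\le R$, its dimension is $1+(R-1)(R-|I|)$. If $|I|>R$, choose $k\ne j$ in $\{1,\dots,R\}$. Since the $z_{m0}$ are generic, the numbers $z_{mj}z_{mk}/z_{m0}$ for $m\in I$ are not the values of a linear function of $z_m=(z_{m1},\dots,z_{mR})$. Hence $\theta=0$, and the kernel is zero.

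Condition (3) now follows from (8) and $M(T-1)=n_0$. As in Lemma 5.2, a generic design in $\mathcal L$ works for all $j$. Exchanging the indices $0$ and $1$ gives the same conclusion at $\mathcal W'$.

The number of equations equals $\dim\mathcal V$. So $\Phi$ is a local diffeomorphism at both $(\mathcal X,\mathcal W)$ and $(\mathcal X,\mathcal W')$, and these pairs have the same image. Every pair near the first therefore has a second solution near $\mathcal W'$. ∎

We close the section with computation and noise.

**Lemma 5.7** (Closed-Form Recovery). *If $D_2\ge R$ and $T\ge R+q/M$, Algorithm 1 returns $\mathcal W$ almost surely.*

*Proof.* Every $W_m$ has column space $E$, so $\ker(P_mX_m)=E+\ker X_m$. Modulo $E$, these are generic subspaces of codimension $\min(T-R,q)$ in a space of dimension $q$. They intersect in zero, so $U$ is a basis of $E$. Each $X_mU$ is injective, and the last step is exact. ∎

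This sample size equals $\tau$ when $M\le R$. Otherwise it exceeds $\tau$ by $(R-1)(1-R/M)$.

**Lemma 5.8** (Robustness). *Let $T>\tau$. Almost surely, for every $\rho\ge\|\mathcal W\|_F$ there is a constant $C=C(\mathcal X,\mathcal W,\rho)$ with the following property. For every noise tensor $\mathcal E$, each least squares minimizer $\widehat{\mathcal W}$ over $\{\mathcal W'\in\mathcal V:\|\mathcal W'\|_F\le\rho\}$ satisfies $\|\widehat{\mathcal W}-\mathcal W\|_F\le C\|\mathcal E\|_F$.*

*Proof.* For feasible $\mathcal W'\ne\mathcal W$, divide the norm of the response of $\mathcal W'-\mathcal W$ by $\|\mathcal W'-\mathcal W\|_F$. If this ratio tends to zero along a sequence, compactness gives either a second solution or a unit tangent vector with zero response. Theorem 5.5 and Lemma 5.1(a) exclude both. Finally, the response of $\widehat{\mathcal W}-\mathcal W$ has norm at most $2\|\mathcal E\|_F$. ∎

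## 6. Applications of the Threshold

### 6.1 Sketched Tensor Regression

Let a sketch have full row rank and be independent of the data. A count sketch with no empty row qualifies. The sketched design and the factors again have a joint density, so our results apply with $T$ replaced by the number of sketch rows.

The synthetic problem of Yu & Liu (2016) has format $30\times30\times20$, rank $2$ and $30{,}000$ samples. Here $\tau=2.5$. Without noise, three rows determine the model and two do not. Algorithm 1 succeeds with four rows, while RIP requires at least thirty.

### 6.2 Multi-task Learning with Vector Responses

Case 2 uses $M\le R$ only to drop the constraint on the third unfolding. If the tasks share just an $R$-dimensional predictor subspace and $D_2\le R\le D_2M$, the second line of (4) is therefore the threshold for any number $M$ of tasks.

This measures the value of the tensor structure. Take $D_1=1000$, $D_2=R=10$ and $1081$ tasks. Separate regressions need $1000$ samples per task, a shared subspace needs $11$, and the Tucker model needs $2$.

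With few tasks, the parameter count can be wrong by a constant fraction of $D_1$. For two tasks and $R/2\le D_2<R$, we get $\tau=D_1$, so sharing saves nothing. For three tasks with $R=5$, $D_2=3$ and $D_1=95$, counting predicts $55$ samples, but $\tau=65$. For five tasks, the first steps of the staircase occur at
$$\frac{D_2}{R}=\frac15,\ \frac14,\ \frac4{15},\ \frac3{11},\ \frac{11}{40},\ \frac8{29},\ \dots\ \longrightarrow\ \frac{5-\sqrt5}{10}.$$
Between consecutive steps, additional responses leave the threshold unchanged.

## 7. Discussion

(1) One range with $R<D_1$ remains open, namely $2\le D_2<R<D_3$ with $D_1<R+D_2^2$. There we prove only that $T\ge\tau$ is necessary. This range is empty when $D_1\ge R^2$.

(2) The threshold concerns what the data determine. We give an efficient solver only in the range of Lemma 5.7, and we do not bound the constant in Lemma 5.8.

(3) Autoregressive designs with several lags repeat entries and have no joint density. Their threshold needs a separate argument.

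## 8. Conclusion

We determined how many samples per slice identify a generic tensor regression model. With more slices than the rank, the threshold in our range is the parameter count, and it can be as low as two samples at any rank. With fewer slices, the count must be rounded along an explicit staircase. Both effects occur below the sample size at which restricted isometry becomes possible.
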